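# The cost of removing the Gibbs phenomenon from regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function, observed with Gaussian errors on a regular grid, is the sum of one step and a function with bounded second and $k$th derivatives, $k\ge3$. We ask how accurate an estimator can be if its mean may not overshoot any jump of size at least $d$, whichever smooth function carries the jump. The minimax rate over all such estimators is found for every $d$, with no logarithmic gap. The usual rate $n^{-2k/(2k+1)}$ survives if and only if $d$ is at least of order $n^{-k/(2k+1)}$. For smaller $d$ the risk grows like $d^{-\alpha}$, where $\alpha=8(k+1)(k-2)/\{5k(2k-1)\}$, until it reaches $n^{-4/5}$ at $d=n^{-3k/(4k+4)}$. Jumps in the intermediate range cannot be detected. A rate-optimal estimator corrects for them with a statistic whose mean is cubic in the jump size. The rate is also found when some overshoot is tolerated.

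*Keywords:* Change-point, Gibbs phenomenon, jump size, minimax rate, overshoot, step response.

## 1. Introduction

A kernel of order higher than two makes an estimated curve dip before an upward jump and rise too far after it. This is the Gibbs phenomenon. A nonnegative kernel avoids it, but blurs the jump and cannot have a squared error rate better than $n^{-4/5}$.

Consider the model
$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\qquad g=f+\Delta H_\tau,\qquad H_\tau=1_{[\tau,1]},\tag{1}$$
where $f\in C^k[0,1]$. Kang, Koo and Park (2000) estimate $\tau$ and $\Delta$ as in Müller (1992), subtract the fitted step, smooth, and restore the step. For a fixed jump they obtain the rate $n^{-2k/(2k+1)}$, and their simulations suggest that the Gibbs phenomenon is reduced. Their correction depends on finding the jump. This raises the question studied here: how small a jump can be freed from the Gibbs phenomenon, and at what cost in accuracy?

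Let $\delta_n=n^{-k/(2k+1)}$. Assume that the errors are Gaussian, that $k\ge3$, and that $f''$ and $f^{(k)}$ are bounded. We require that, for every such $f$, the change in the *mean* of the estimator does not overshoot any jump with $|\Delta|\ge d$. The smallest attainable risk is then of order
$$\min\Big\{n^{-4/5},\ \delta_n^2\max(1,\delta_n/d)^{\alpha}\Big\},\qquad \alpha=\frac{8(k+1)(k-2)}{5k(2k-1)}.\tag{2}$$
One might expect the rate to fall to $n^{-4/5}$ as soon as the jumps become undetectable, but it does not. It is better than $n^{-4/5}$ even for some $d=o(n^{-1/2})$, although such a jump could not be detected if $f$ and $\tau$ were known.

Earlier optimality results for curves with jumps concern the size of the error. The sharpest is due to Oudshoorn (1998), who attains Pinsker's constant in the presence of finitely many jumps. Such results do not control the sign of the distortion that a jump causes. Methods for reducing that distortion include the one of Coifman and Donoho (1995) and those reviewed by Gottlieb and Shu (1997).

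The closest impossibility results that we know come from numerical analysis. Godunov (1959) and Harten, Hyman and Lax (1976) bound the order of monotone difference schemes, and the term $n^{-4/5}$ in (2) is a statistical counterpart of their barrier. Adcock, Hansen and Shadrin (2014) prove a stability barrier for reconstruction from Fourier data. Our main concern is the dependence on $d$, which is a nonlinear effect: the relative overshoot of a linear smoother is the same for all jump sizes.

Section 2 defines overshoot. Section 3 gives the estimator and the theorems, and Section 4 evaluates the exponents. Section 5 discusses the scope of the results. Proofs are in Section 6.

## 2. Overshoot

Fix an integer $k\ge3$ and $L,\sigma>0$. The errors in (1) are independent $N(0,\sigma^2)$. Put
$$\mathcal F=\{f\in C^k[0,1]:\|f''\|_\infty\le L,\ \|f^{(k)}\|_\infty\le L\},$$
$$\mathcal G=\{f+\Delta H_\tau: f\in\mathcal F,\ \Delta\in\mathbb R,\ 0<\tau<1\}.$$
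Functions are identified with their vectors of values at the design points when convenient. An estimator is any measurable map $\hat g:\mathbb R^n\to\mathbb R^n$, and its risk is
$$R(\hat g)=\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^nE_g\{\hat g_i-g(t_i)\}^2 .$$
Its *step response* is
$$s_i(f,\tau,\Delta)=\frac{E_{f+\Delta H_\tau}\,\hat g_i-E_f\,\hat g_i}{\Delta}.$$
The ideal response is $H_\tau(t_i)$. For a Gasser–Müller estimator the response is the integrated kernel.

The *overshoot* $\Gamma(\hat g,\Delta)$ is the smallest $\eta\ge0$ such that, for all $f\in\mathcal F$, $\tau$ and $i$,
$$s_i\ge-\eta\quad\text{if }t_i<\tau,\qquad s_i\le1+\eta\quad\text{if }t_i\ge\tau.\tag{3}$$
Thus $\Gamma=0$ means that a jump may be blurred but is never exaggerated. We study
$$R_n(d,\eta)=\inf\{R(\hat g):\ \Gamma(\hat g,\Delta)\le\eta\text{ whenever }|\Delta|\ge d\}.$$
A stricter, *two-sided* condition replaces (3) by $-\eta\le s_i\le1+\eta$ for every $i$.

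Constants $c,C>0$, and those implied by $\asymp$, depend only on $k,L,\sigma$. All statements are for $n\ge n_0(k,L,\sigma)$. After rescaling we take $\sigma=1$.

## 3. Curve estimation and asymptotic results

The estimator uses three bandwidths. Given $B$ with $n^{-1/(2k+1)}\le B\le1$, let
$$b=(nB^{2k-4})^{-1/5},\qquad h=(n^3B^{2k-1})^{-1/(4k+4)}.$$
Comparing exponents, and using $k\ge3$, gives
$$n^{-1/5}\le b\le h\le B,\quad nBh^{2k}\le1,\quad b^2B^{k-2}=(nb)^{-1/2},\quad h^{2k+2}(nB)^{3/2}=B^{2-k}.\tag{4}$$
Put $M=\lfloor nB/(20k)\rfloor$ and $m=\lfloor\epsilon_1nh\rfloor$. Let $\ell=2^J-1$ be the largest such integer not exceeding $\epsilon_2nb$, and put $\kappa=(\ell/M)^2$. The small constants $\epsilon_1,\epsilon_2$ are fixed in Section 6, and they ensure that $(2k+1)m\le M$ and $\ell\le M$.

We describe the estimator for $i\le(n+1)/2$. For the other indices, apply it to the data in reverse order.

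**Step 1: curvature.** Divide the indices in $(i+3M,\,i+(3k+3)M]$ into three consecutive groups, each made of $k$ blocks of length $M$. For each group, find the polynomial $\sum_{p<k}\gamma_p\{(j-i)/M\}^p$ in $j$ that has the same $k$ block means as the data. Let $\hat\gamma_p$ be the median of the three $p$th coefficients.

**Step 2: local averaging.** For each $j\le J$ whose window $\{i+e:|e|<2^j\}$ lies in $\{1,\dots,n\}$, let
$$A_j=\frac1{2^{j+1}-1}\sum_{|e|<2^j}\Big\{Y_{i+e}-\sum_{p=2}^{k-1}\hat\gamma_p(e/M)^p\Big\}.$$
With $\lambda_j=4(2^{-j}\log n)^{1/2}$, define
$$G_0=A_0,\qquad G_j=\operatorname{med}(G_{j-1}-\lambda_j,\ A_j,\ G_{j-1}+\lambda_j).$$
The last $G_j$ is the preliminary estimate $\tilde g_i$. This recursion combines the comparison of bandwidths in Lepski (1990) with the limiter idea of Boris and Book (1973).

**Step 3: correction.** Write $\bar Y_q=m^{-1}\sum_{j=q+1}^{q+m}Y_j$. Let $q$ run from $q_0=i+2M$ to $q_1=i+(3k+4)M$. Evidence of a jump in the *cell* $(q,q+(k+1)m]$ is measured by
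$$X_q=m^{1/2}\binom{2k}{k}^{-1/2}\sum_{j=0}^k(-1)^{k-j}\binom kj\bar Y_{q+jm},$$
which has variance one.

The size of that jump is estimated from data outside the cell. Choose weights with $\sum_{j=k+1}^{2k}w_jP(j)=P(-1)$ for all polynomials $P$ of degree less than $k$, and put
$$D_q=\begin{cases}m^{1/2}\big(\sum_jw_j\bar Y_{q+jm}-\bar Y_{q-m}\big),&q\le(q_0+q_1)/2,\\[2pt] m^{1/2}\big(\bar Y_{q+(k+1)m}-\sum_jw_j\bar Y_{q+(k-j)m}\big),&q>(q_0+q_1)/2.\end{cases}$$
The $k$ blocks carrying the weights $w_j$ are called *reference blocks*.

The statistics $X_q$ and $D_q$ are independent, and both vanish on polynomials of degree less than $k$. Hence, for a suitable $C_0=C_0(k,L)$ and all $f\in\mathcal F$,
$$|E_fX_q|,\ |E_fD_q|\le\beta:=C_0m^{1/2}(m/n)^k.\tag{5}$$
Set $z_0=m^{1/2}h^k$, $T=(B/h)^{1/2}$ and $a=C_1\kappa/(z_0^2m^{1/2})$, where $C_1$ is a large constant. The final estimator is $\hat g^*_i=\tilde g_i+N_i$, where
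$$N_i=\frac am\sum_{q=q_0}^{q_1}\operatorname{med}(-T,D_q,T)\,\big\{1+\beta^2-\sqrt2\,e^{-X_q^2/2}\big\}.\tag{6}$$

Like the correction of Kang, Koo and Park, (6) multiplies an estimated jump size by a factor describing its location. Here, however, no location is selected. The factor in braces is an unbiased estimate of a smooth indicator that a jump is present, a device used for sparse normal means by Jin (2008).

**Theorem 1.** *Uniformly in $d>0$ and $0\le\eta\le1$, with $\alpha$ as in (2),*
$$R_n(d,\eta)\asymp\min\Big\{n^{-4/5},\ \ \delta_n^2\max(1,\delta_n/d)^{\alpha},\ \ \delta_n^2\,\eta^{-(k-2)/(2k+1)}\Big\}.$$
*The last term is omitted when $\eta=0$. The lower bound also holds when the risk is taken over $\mathcal F$ only. For $3\le k\le6$ the same rate holds under the two-sided condition.*

This follows from the next two theorems, in which $n^{-1/(2k+1)}\le B\le1$.

**Theorem 2.** *The constants $\epsilon_1,C_1,\epsilon_2$ can be chosen so that the following hold.*

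*(a) $R(\hat g^*)\le C/(nb)$, and $\Gamma(\hat g^*,\Delta)=0$ for $|\Delta|\ge h^k$. If $k\le6$, then $0\le s_i\le1$ for these $\Delta$.*

*(b) $R(\tilde g)\le C/(nb)$, and $\tilde g$ satisfies the two-sided condition with $\eta=(b/B)^2$ for all $\Delta\ne0$.*

*(c) If Step 2 is run with $\hat\gamma_p=0$ and $\ell\asymp n^{4/5}$, the risk is at most $Cn^{-4/5}$, and $0\le s_i\le1$ for all $\Delta\ne0$.*

**Theorem 3.** *There are constants $c_0,c>0$ such that every estimator with $\Gamma(\hat g,\Delta)\le c(b/B)^2$ for the two values $\Delta=\pm c_0h^k$ has risk at least $c/(nb)$ over $\mathcal F$.*

Taking $B$ to be a large multiple of $n^{-1/(2k+1)}$ gives the following consequence. Every sequence of estimators with risk $O(\delta_n^2)$ over $\mathcal F$ overshoots some jumps of order $\delta_n$ by a fixed fraction of their size. The resulting ripple is of the same order as the estimation error itself.

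## 4. Numerical values

The table evaluates Theorem 1 at $\eta=0$.

| $k$ | usual rate | kept for $d\ge$ | rate is $n^{-4/5}$ for $d\le$ | $\alpha$ | rate at $d=n^{-1/2}$ |
|---|---|---|---|---|---|
| 3 | $n^{-6/7}$ | $n^{-3/7}$ | $n^{-9/16}$ | $32/75$ | $n^{-62/75}$ |
| 4 | $n^{-8/9}$ | $n^{-4/9}$ | $n^{-3/5}$ | $4/7$ | $n^{-6/7}$ |
| 6 | $n^{-12/13}$ | $n^{-6/13}$ | $n^{-9/14}$ | $112/165$ | $n^{-148/165}$ |

For $k=4$ the rate between the two thresholds is $(n^2d)^{-4/7}$.

## 5. Concluding remarks

Overshoot has been defined through the mean of the estimator. For $d=o(\delta_n)$ the jumps of size $d$ are invisible in a single estimated curve. The constraint then concerns the systematic distortion that would remain after averaging many such curves.

Condition (3) is imposed for all backgrounds $f\in\mathcal F$, and the proof of Theorem 3 uses this. We claim no lower bound when only constant backgrounds are tested. The estimator uses the normality of the errors and the values of $k,L,\sigma$. Its constants have not been tuned for practical use.

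For $k\ge7$ we prove (3) for $\hat g^*$ but not the two-sided condition, because the correction may be large in the direction of blurring. The lower bound remains valid under the two-sided condition, and whether it is sharp for these $k$ is left open.

## 6. Proofs

### 6.1. Proof of Theorem 2

Both $\tilde g$ and $\hat g^*$ are odd functions of the data and commute with adding a constant. Reversal turns a step into a constant minus a step, and so exchanges the two conditions in (3). It therefore suffices to take $\Delta>0$ and $i\le(n+1)/2$.

A *jump at $l$* means adding $\Delta$ to $Y_l,\dots,Y_n$ while the errors are held fixed. Write $r=(nb)^{-1/2}$, so that $\kappa B^k\le Cr$ by (4). We choose first $\epsilon_1$, then $C_1$, then $\epsilon_2$.

**Lemma 1.** *We have $R(\tilde g)\le Cr^2$. A jump at $l\le i+M$ changes $\tilde g_i$ by an amount in $[0,\Delta]$. A jump at $l>i+M$ leaves $\tilde g_i$ unchanged unless $l$ lies in one of the groups of Step 1. In that case it changes $E\tilde g_i$ by at most $C\kappa\min(\Delta,B^k)$ in absolute value, with $C$ independent of $\epsilon_1,\epsilon_2$.*

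*Proof.* Let $\gamma_p^0=f^{(p)}(t_i)(M/n)^p/p!$ for $2\le p<k$. Each fitted coefficient is a combination of $k$ block means with bounded weights. Indeed, the matrix of the fit converges, as $M\to\infty$, to the invertible matrix of integrals of $1,x,\dots,x^{k-1}$ over $k$ adjacent unit intervals.

On at least two groups $g-f$ is constant. On those groups the $p$th coefficient has bias $O(B^k)$ and standard deviation $O(M^{-1/2})=O(B^k)$. The median lies between these two coefficients, so
$$E_g(\hat\gamma_p-\gamma_p^0)^2\le CB^{2k},\qquad g\in\mathcal G.\tag{7}$$

If all the $A_j$ change by amounts in a given interval, then so do all the $G_j$. A jump at $l\le i+M$ does not affect the $\hat\gamma_p$, which proves the claim for these $l$. A jump at $l>i+M$ acts only through the $\hat\gamma_p$, and only when $l$ lies in a group. It changes each of them by at most $C\Delta$, and by at most $CB^k$ in mean absolute value, by (7). Their weights in $A_j$ are at most $\kappa$. This proves the remaining claims about jumps.

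For the risk, let $j^*$ be the last index used whose window has $g-f$ constant. Let $\bar\varepsilon_j$ be the mean error in window $j$. The windows are symmetric, so Taylor's formula gives, for $j\le j^*$,
$$|A_j-g(t_i)|\le|\bar\varepsilon_j|+\zeta,\qquad \zeta=\kappa\sum_p|\hat\gamma_p-\gamma_p^0|+Cb^k .$$
By (4) and (7), $E\zeta^2\le Cr^2$. The errors $e_j=|G_j-g(t_i)|$ satisfy
$$e_j\le\max\{|A_j-g(t_i)|,\ e_{j-1}-\lambda_j\},\qquad e_j\le e_{j-1}+\lambda_j .$$
Use the first inequality up to $j^*$ and the second afterwards. This yields
$$|\tilde g_i-g(t_i)|\le\zeta+|\bar\varepsilon_{j^*}|+\sum_{1\le j\le j^*}(|\bar\varepsilon_{j-1}|-\lambda_j)_++\sum_{j^*<j\le J}\lambda_j .$$
The first sum has second moment $O(1/n)$ by the Gaussian tail bound. The mean squared error is thus at most $Cr^2+C2^{-j^*}(\log n)1\{j^*<J\}$.

If $j^*=j<J$, then $i$ is within $2^{j+1}$ of the jump or of an endpoint. There are at most $C2^j$ such indices. Averaging over $i$ gives $R(\tilde g)\le Cr^2+C(\log n)^2/n\le Cr^2$. □

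Since $\kappa\le C\epsilon_2^2(b/B)^2$, part (b) follows for small $\epsilon_2$. The same proof with $\zeta=L(\ell/n)^2$ gives part (c).

Call $(q_0+(k+1)m,\,q_1]$ the *core*. It contains the groups of Step 1 and all the reference blocks. Also, $N_i$ uses only indices greater than $i+M$, and is unchanged when a constant is added to those data.

**Lemma 2.** *If $\epsilon_1$ is small enough, then $E_gN_i^2\le Cr^2$ on $\mathcal G$. A jump of size $\Delta\ge h^k$ at any $l$ changes $EN_i$ by an amount in $[0,\,Cam^{1/2}\Delta]$. If $l$ is in the core, the change is at least $cC_1\kappa\min(\Delta,B^k)$. The constants in the last two bounds do not depend on $C_1$ or $\epsilon_2$.*

*Proof.* From (4) and (5),
$$z_0\le1\le T,\qquad \beta\le C_0\epsilon_1^kz_0,\qquad z_0^2m^{1/2}B^k=\{m/(nh)\}^{3/2}\,T.\tag{8}$$
In particular $aT\le Cr$, and we may assume $\beta\le z_0/2$.

Write $y=ED_q$, $x=EX_q$ and $v^2=\operatorname{Var}D_q$; the last depends only on $k$. By independence, the $q$th term of the sum in (6) has mean $\psi(y)\chi(x)$, where
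$$\psi(y)=E\operatorname{med}(-T,y+vZ,T),\qquad\chi(x)=1+\beta^2-e^{-x^2/4},\qquad Z\sim N(0,1).$$
The function $\psi$ is odd and bounded by $T$, and $\psi'(y)=P(|y+vZ|<T)$. Hence $0\le\psi'\le1$, and $\psi(y)\ge c\min(y,T)$ for $y\ge0$. Moreover $\chi\ge\beta^2$ everywhere, and $\chi(x)\le2\beta^2$ for $|x|\le\beta$.

*Second moment.* Under $f\in\mathcal F$ there are $O(M)$ terms, each with bounded second moment. Each is independent of all but $O(m)$ others. Therefore
$$\operatorname{Var}_fN_i\le Ca^2M/m\le Ca^2T^2\le Cr^2,$$
$$|E_fN_i|\le Ca(M/m)z_0^3\le C\kappa Bh^{k-1}\le Cr .$$
A jump of any size alters $O(m)$ terms, each by at most $CT$. It thus changes $N_i$ by at most $CaT\le Cr$. This proves the first assertion.

*Change of the mean.* Put $z=m^{1/2}\Delta\ge z_0$, and let $x,y$ denote the means before the jump is added. The $q$th term is affected only in the following three cases, in which the constants do not depend on $\epsilon_1$.

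1. The index $l$ is in the block of $D_q$ that is not a reference block. Then $x$ is unchanged and $y$ does not decrease, so the change is nonnegative.

2. The index $l$ is in the cell. Then $y$ becomes $y+z$, and $x$ becomes some $x'$. For small $\epsilon_1$ we have $\psi(y+z)\ge c\min(z,T)\ge4\beta$. Since $\psi(y)\chi(x)\le2\beta\chi(x')$, the change is at least $\frac12\psi(y+z)\chi(x')\ge0$.

3. The index $l$ is in a reference block. Then $x$ is unchanged and $y$ moves by at most $Cz$, so the change is at least $-C\beta^2\min(z,T)$. This occurs for at most $2km$ values of $q$, and only when $l$ is in the core.

In each case the change is at most $Cz$, which gives the upper bound. Outside the core, the total change is nonnegative.

Now let $l$ be in the core. For $q=l-km-e$ with $1\le e\le\lceil m/2\rceil$, the jump shifts at least half of the last block of $X_q$ and none of its other blocks. Hence $|x'|\ge cz$, and $\chi(x')\ge c\min(z^2,1)\ge cz_0^2$. By (8), these terms outweigh those of case 3 when $\epsilon_1$ is small. The total change is then at least
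$$ca\min(z,T)\min(z^2,1)\ \ge\ ca\min(z_0^2z,\,T)\ \ge\ ca\,z_0^2m^{1/2}\min(\Delta,B^k).$$
The last expression equals $cC_1\kappa\min(\Delta,B^k)$. □

The two lemmas give the risk bound in (a). For $l\le i+M$ they give $0\le s_i\le1$. For $l>i+M$ we have $t_i<\tau$, and they give $s_i\ge0$ once $C_1$ is large. Hence $\Gamma(\hat g^*,\Delta)=0$.

For $l>i+M$ they also give
$$s_i\le C\kappa/z_0^2\le C\epsilon_2^2\,\frac{(b/B)^2}{nh^{2k+1}}=C\epsilon_2^2\,(nB^{2k+1})^{\frac{2k-1}{4k+4}-\frac25},$$
with $C$ independent of $\epsilon_2$. The exponent is negative for $k\le6$, and $nB^{2k+1}\ge1$. So $s_i\le1$ for these $k$ when $\epsilon_2$ is small. □

### 6.2. Proof of Theorem 3

We bound changes of expectation by variances, as in Low (1995) and Derumigny and Schmidt-Hieber (2023). We also integrate by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995).

The main step is Lemma 3(c). It compares a smoothed step with a sharp step at a random location. The random location cancels the linear term in this comparison, and the two signs of $\Delta$ cancel the quadratic term.

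**The prior.** Let $h_0=h/\{16(k+1)\}$ and $x_j=jh_0$. Let $\omega_j$ be the B-spline of degree $k$, with knot spacing $h_0$, centred at $x_j$. It is nonnegative, belongs to $C^{k-1}$, has integral $h_0$, and vanishes when $|x-x_j|\ge h/32$. We use the standard relations
$$\sum_j\omega_j(x)=1,\qquad\sum_jx_j\omega_j(x)=x,\qquad\Big\|\Big(\sum_ja_j\omega_j\Big)^{(p)}\Big\|_\infty\le h_0^{-p}\max_j|\nabla^pa_j|\quad(p<k),\tag{9}$$
where $\nabla$ is the difference operator. For those $\omega_j$ supported in $(0,1)$, put $S_j(x)=h_0^{-1}\int_0^x\omega_j$.

Take $\lfloor1/B\rfloor$ disjoint open intervals $I_\nu\subset(0,1)$ of length $B$, with centres $\xi_\nu$. Fix a smooth $\phi$ with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $[-3/8,3/8]$. For $p=0,1$ define
$$P_{\nu p}=B^{k-1}h_0\sum_j\Big(\frac{x_j-\xi_\nu}B\Big)^p\phi\Big(\frac{x_j-\xi_\nu}B\Big)S_j .$$
The derivative of $P_{\nu p}$ is supported in $I_\nu$, and $P_{\nu0}(1)\ge B^k/4$. By (9), the second and $k$th derivatives of $P_{\nu p}$ are bounded by $C$.

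Let $\pi$ be the law of the coefficients in
$$f=c_1\sum_{\nu,p}\theta_{\nu p}P_{\nu p}+\Delta\sum_j(U_j+U_j')S_j,\qquad\Delta=c_0h^k,\quad c_0=c_1/4 .$$
Here the $\theta_{\nu p}$ are uniform on $[-2,2]$, the $U_j$ and $U_j'$ are uniform on $[-1,1]$, and all are independent. For small $c_1\le1$, every such $f$ lies in $\mathcal F$.

Let $R<\infty$ be the risk of $\hat g$ over $\mathcal F$. At least $n/10$ design points lie within $B/8$ of a centre. Hence there are $\nu$ and $t=t_i$ with $|t-\xi_\nu|\le B/8$ and
$$\rho:=E_\pi E_f\{\hat g_i-f(t)\}^2\le10R .$$
Fix them. Let $\pi'$ be the prior in which $\theta_{\nu0}$ and $\theta_{\nu1}$ instead have a fixed smooth density $\pi_0$ supported in $[-1,1]$. Then $\pi'\le C\pi$. Write $E'$ for expectation under $\pi'$.

**The averaged response.** For $v\in\mathbb R^n$ let $\mu(v)=E_v\hat g_i$. With the Euclidean norm and inner product,
$$\mu(f+v)=E_f(\hat g_i\mathcal L_v),\qquad\mathcal L_v=\exp\{\langle v,\varepsilon\rangle-|v|^2/2\},\qquad E\mathcal L_v\mathcal L_{v'}=e^{\langle v,v'\rangle}.\tag{10}$$
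So $\mu$ is finite and smooth, and $|\partial_v\mu(f)|\le|v|(\operatorname{Var}_f\hat g_i)^{1/2}$. Define
$$W(\tau)=E'\partial_{H_\tau}\mu(f),\qquad V(\tau)=\begin{cases}W(\tau),&\tau>t,\\1-W(\tau),&\tau\le t,\end{cases}$$
$$Q=\sum_j(x_j-t)\,\phi\Big(\frac{x_j-\xi_\nu}B\Big)\omega_j .$$
Let $\eta$ be the larger of $\Gamma(\hat g,\Delta)$ and $\Gamma(\hat g,-\Delta)$.

**Lemma 3.**

*(a) For $0<y\le b/32$, $\ V(t+y)+V(t-y)\ge1-C(nb\rho)^{1/2}$.*

*(b) For $\tau\in I_\nu$, $\ V(\tau)\ge-\eta-Ch^{2k}(nB)^{3/2}\rho^{1/2}$.*

*(c) There are $\eta_j\ge0$ with $\sum_j\eta_j^2\le Ch^{4k}(nh)^3\rho$ such that $h_0^{-1}\int\omega_jV\ge-\eta-\eta_j$ whenever $\omega_j$ is supported in $(0,1)$ and $|x_j-t|>h/32$.*

*(d) $\big|\int\operatorname{sgn}(\tau-t)Q(\tau)V(\tau)\,d\tau\big|\le CB^{2-k}\rho^{1/2}$.*

*Proof.* (a) The left side is $1+W(t+y)-W(t-y)$. Apply the bound on $\partial_v\mu$ with $v=H_{t+y}-H_{t-y}$, for which $|v|^2\le nb$.

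(b) Put $S=P_{\nu0}/P_{\nu0}(1)$ and $u=H_\tau-S$. The vector $u$ is bounded by one and vanishes outside $I_\nu$. Thus $|u|^2\le2nB$, and $\Delta|u|\le1$ by (4).

Adding $xS$ to $f$ shifts $\theta_{\nu0}$ by $\gamma x$, where $\gamma=1/\{c_1P_{\nu0}(1)\}$. We have $\gamma\Delta\le1$ and $\gamma\le CB^{-k}\le C(nB)^{1/2}$. For $|x|\le\Delta$, the function $F(x)=E'\mu(f+xH_\tau)$ therefore equals an affine function of $x$ plus
$$16\,E_\pi\Big[\pi_0(\theta_{\nu0}-\gamma x)\,\pi_0(\theta_{\nu1})\,E_f\big\{(\hat g_i-f(t))\mathcal L_{xu}\big\}\Big].$$
Differentiating the last identity in (10) shows that $\|\partial_x^p\mathcal L_{xu}\|_2\le C|u|^p$ for $p\le3$. Hence $|F'''|\le C(nB)^{3/2}\rho^{1/2}$ on $[-\Delta,\Delta]$.

It follows that $W(\tau)=F'(0)$ is within $C\Delta^2(nB)^{3/2}\rho^{1/2}$ of $\{F(\Delta)-F(-\Delta)\}/(2\Delta)$. This quotient is an average of the responses $s_i(f,\tau,\pm\Delta)$. Now apply (3).

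(c) Put $f^j=f-\Delta U_j'S_j$. Since $S_j=h_0^{-1}\int\omega_j(\tau)H_\tau\,d\tau$, integrating over $U_j'$ gives
$$h_0^{-1}\int\omega_jW=E'\partial_{S_j}\mu(f)=E'\,\frac{\mu(f^j+\Delta S_j)-\mu(f^j-\Delta S_j)}{2\Delta}.\tag{11}$$
Draw $\tau$ independently with density $\omega_j/h_0$, and put $u=H_\tau-S_j$. Then $E_\tau u=0$. Both $f^j\pm\Delta S_j$ belong to $\mathcal F$, and
$$\begin{aligned}&\tfrac12\big\{s_i(f^j-\Delta S_j,\tau,\Delta)+s_i(f^j+\Delta S_j,\tau,-\Delta)\big\}\\&\qquad=\frac{\mu(f^j+\Delta S_j)-\mu(f^j-\Delta S_j)}{2\Delta}+\frac{\mu(f^j+\Delta u)-\mu(f^j-\Delta u)}{2\Delta}.\end{aligned}\tag{12}$$
The mean over $\tau$ of the last term is $K_j(f^j)$, where
$$K_j(f)=E_f(\hat g_iZ_j),\qquad Z_j=E_\tau\,\frac{\mathcal L_{\Delta u}-\mathcal L_{-\Delta u}}{2\Delta}.$$
The support of $\omega_j$ lies on one side of $t$. So (3), (11) and (12) give the asserted inequality with $\eta_j=|E'K_j(f^j)|$.

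It remains to bound $\sum_j\eta_j^2$. Clearly $EZ_j=0$. Let $u'$ be an independent copy of $u$. Then $E\langle u,u'\rangle=0$, and $\Delta^2|\langle u,u'\rangle|\le\Delta^2nh\le1$. By (10), and because $|\sinh x-x|\le|x|^3$ on $[-1,1]$,
$$EZ_j^2=\Delta^{-2}E\sinh(\Delta^2\langle u,u'\rangle)\le\Delta^4(nh)^3 .$$
Each $Z_j$ depends only on the errors in the support of $\omega_j$. The $Z_j$ thus split into $k+2$ orthogonal families, and Bessel's inequality gives
$$\sum_jK_j(f)^2\le(k+2)\Delta^4(nh)^3\operatorname{Var}_f\hat g_i .$$
The density of $U_j$ is at most twice that of $U_j+U_j'$. Hence $\eta_j^2\le CE_\pi K_j(f)^2$. Summing over $j$ completes the proof of (c).

(d) Let
$$P(x)=\int_0^xQ=B^{2-k}\{P_{\nu1}(x)-B^{-1}(t-\xi_\nu)P_{\nu0}(x)\}.$$
The integral in (d) equals $E'\partial_P\mu(f)-P(t)$. For $p=0,1$,
$$c_1\{E'\partial_{P_{\nu p}}\mu(f)-P_{\nu p}(t)\}=E'\frac{\partial}{\partial\theta_{\nu p}}\{\mu(f)-f(t)\}.$$
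After integration by parts, the right side is at most $CE_\pi|\mu(f)-f(t)|\le C\rho^{1/2}$ in absolute value. □

**Completion of the proof.** We may assume that the right side of Lemma 3(a) is at least $1/2$, since otherwise $\rho\ge c/(nb)$ already. Write $Q=Q_1+Q_2$, where $Q_1$ contains the terms with $|x_j-t|\le h/16$.

The factor $\phi$ equals one in every term of $Q_1$. By (9), $Q_1(\tau)=\tau-t$ for $|\tau-t|\le h/32$. For other $\tau$, every $\omega_j$ that is nonzero at $\tau$ has its centre on the same side of $t$ as $\tau$. Hence $\operatorname{sgn}(\tau-t)Q_1=|Q_1|$. Also $\int|Q_1|\le Ch^2$.

Apply part (a) where $|\tau-t|\le b/32$ and part (b) elsewhere. Since $b\le h$,
$$\int|Q_1|V\ge\frac12\int_0^{b/32}y\,dy-C\eta h^2-Ch^{2k+2}(nB)^{3/2}\rho^{1/2}.$$
The sum $Q_2$ has $O(B/h)$ terms, with coefficients at most $B$ in absolute value. By part (c) and the Cauchy–Schwarz inequality,
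$$\int\operatorname{sgn}(\tau-t)Q_2V\ge-C\eta B^2-CBh\,(B/h)^{1/2}h^{2k}(nh)^{3/2}\rho^{1/2}.$$
By (4), the coefficient of $\rho^{1/2}$ is a constant multiple of $B^{2-k}$ in both displays. Adding them and using part (d) gives
$$b^2\le C\eta B^2+CB^{2-k}\rho^{1/2}.$$
If $\eta\le c(b/B)^2$ with $c$ small, then $10R\ge\rho\ge c\,b^4B^{2k-4}=c/(nb)$. □

### 6.3. Proof of Theorem 1

Put
$$B_d=(n^3d^{4+4/k})^{-1/(2k-1)},\qquad B_\eta=(n\eta^{5/2})^{-1/(2k+1)},$$
$$B_*=\max\{n^{-1/(2k+1)},\ \min(1,B_d,B_\eta)\}.$$
The inequality $h^k\le d$ is equivalent to $B\ge B_d$, and $(b/B)^2\le\eta$ is equivalent to $B\ge B_\eta$. Moreover $1/(nb)=n^{-4/5}B^{2(k-2)/5}$, and at $B=B_*$ this is the rate in the theorem.

For the upper bound take $B=B_*$. Use Theorem 2(a) if $B_*\ge B_d$, and Theorem 2(b) if $B_*\ge B_\eta$. Otherwise $B_*=1$, and Theorem 2(c) applies. For $k\le6$ all three estimators meet the two-sided condition.

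For the lower bound take $B=c_2B_*$, with $c_2<1$ a small constant. If $B\ge n^{-1/(2k+1)}$, then $B\le c_2\min(B_d,B_\eta)$. For small $c_2$ this gives $c_0h^k\ge d$ and $c(b/B)^2\ge\eta$, so Theorem 3 applies.

If $B<n^{-1/(2k+1)}$, the claimed rate is of order $\delta_n^2$. This is the classical lower bound for unconstrained estimators (Stone, 1982). Its proof by Assouad's lemma (Tsybakov, 2009, Chapter 2) applies unchanged to $\mathcal F$ and the discrete loss. □

## References

Adcock, B., Hansen, A. C., Shadrin, A., 2014. A stability barrier for reconstructions from Fourier samples. SIAM J. Numer. Anal. 52, 125–139.

Boris, J. P., Book, D. L., 1973. Flux-corrected transport. I. SHASTA, a fluid transport algorithm that works. J. Comput. Phys. 11, 38–69.

Coifman, R. R., Donoho, D. L., 1995. Translation-invariant de-noising. In Wavelets and Statistics, Lecture Notes in Statistics 103, pp. 125–150. Springer, New York.

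Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510–1533.

Gill, R. D., Levit, B. Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Godunov, S. K., 1959. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. Mat. Sb. 47, 271–306.

Gottlieb, D., Shu, C.-W., 1997. On the Gibbs phenomenon and its resolution. SIAM Rev. 39, 644–668.

Harten, A., Hyman, J. M., Lax, P. D., 1976. On finite-difference approximations and entropy conditions for shocks. Comm. Pure Appl. Math. 29, 297–322.

Jin, J., 2008. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. J. Roy. Statist. Soc. B 70, 461–493.

Kang, K.-H., Koo, J.-Y., Park, C.-W., 2000. Kernel estimation of discontinuous regression functions. Statist. Probab. Lett. 47, 277–285.

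Lepski, O. V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

Low, M. G., 1995. Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23, 824–835.

Müller, H. G., 1992. Change-points in nonparametric regression analysis. Ann. Statist. 20, 737–761.

Oudshoorn, C. G. M., 1998. Asymptotically minimax estimation of a function with jumps. Bernoulli 4, 15–33.

Stone, C. J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053.

Tsybakov, A. B., 2009. Introduction to Nonparametric Estimation. Springer, New York.
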